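# The Price of Auditability Without a Trusted Reference: Tight Bounds for Collapsing Occupancy Rashomon Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Near-optimal policies become easy to audit when a regularizer confines their occupancy measures to one small ball. Shihab, Akter and Sharma achieve this by penalizing distance to a trusted optimal policy. We ask how much return must be given up when no such policy is available, and the regularizer is fixed without knowing the reward or the deployment class. Let $\alpha$ be the optimization tolerance, $c$ the occupancy Rashomon capacity of the deployment class, and $C$ the capacity of a known class containing it. Allowing a constant-factor increase in the covering radius, the worst-case price is $\Theta(\alpha\sqrt{cC})$. A smaller return budget $\varepsilon$ leaves $\Theta(\min\{c,\alpha\sqrt{cC}/\varepsilon\})$ bits of capacity. For the class of all deterministic policies, the price does not depend on the number of states. With horizon $H$, $A$ actions and target radius $\delta$, it is $\Theta(\alpha H^2\log A/\delta^2)$, and independent random reward bonuses attain it. Both lower bounds hold for arbitrary randomized, nonlinear regularizers.

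## 1 Introduction

A reward function rarely determines behavior. Shihab, Akter and Sharma [1] measure the remaining freedom by the metric entropy of the near-optimal occupancy measures, which they call occupancy Rashomon capacity, and show that it can obstruct auditing. Their remedy subtracts a multiple of the total-variation distance to a trusted optimal occupancy. This reduces the capacity to zero, but it requires an optimal policy that has already been audited.

This paper asks what the same effect costs without that policy. An auditor publishes a regularizer in advance. A developer, whose reward and policy class the auditor does not know, then optimizes the regularized objective to within $\alpha$. We want every possible outcome to be nearly optimal for the true reward, and all outcomes to behave alike.

Classical tie-breaking suggests a price proportional to the logarithm of the number of alternatives. However, capacity counts balls of policies, and the auditor does not know where these balls lie. The maximum of any fixed function over a randomly placed high-dimensional ball tends to be concentrated, so two distant balls can stay tied under a large perturbation. The capacity of the surrounding policy class therefore affects the price, even when only one bit has to be removed.

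We prove two pairs of matching bounds. For an arbitrary deployment class, a Gaussian regularizer collapses capacity at a price equal to $\alpha$ times the geometric mean of the two capacities (Theorem 3). No regularizer improves on its tradeoff between lost return and remaining capacity (Theorem 5). We then treat ties among deterministic policies, which [1] singles out as beyond the reach of entropy penalties. We prove an isolation lemma for MDPs that has no dependence on the number of states (Theorem 6), and show that its dependence on the horizon, the number of actions and the radius is optimal (Theorem 8).

## 2 Related Work

Rashomon capacity originates in classification [2]. We use the occupancy version, the notion of a deployment class, and the regularized capacity of [1].

Random tie-breaking goes back to the isolation lemma of Mulmuley, Vazirani and Vazirani [3], with quantitative winner-gap bounds by Beier and Vöcking [4]. For MDPs, Li, Wei, Chi and Chen [5] show that reward noise of size $\lambda$ creates action gaps of order $\lambda/(H|\mathcal S|A^2)$ with constant probability. In our setting this gives a price of $O(\alpha H^2|\mathcal S|A^2/\delta)$. Randomized thresholds serve a related purpose in list-replicable RL [6], again with polynomial dependence on $|\mathcal S|$. Our bonuses are a truncation of the Gumbel noise of discrete choice theory [7].

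Near-maximizers of Gaussian processes are studied by Ding, Eldan and Zhai [8], from whom we borrow the idea of probing the near-maximal set with an independent copy of the process. Belloni, Fang and Shen [9] prove anti-concentration for a difference of two maxima. Ota [10] bounds near-maximizer sets of processes with drift in terms of Gaussian width, and [11] bounds the number of near-maximizers. We claim no novelty for the case of Lemma 2 that uses the width of the whole index set, which would give a price of $O(\alpha C)$ here. The improvement to $\alpha\sqrt{cC}$ comes from replacing that width by the width of a coarse cover.

## 3 Problem Formulation

Fix finite dynamics $(\mathcal S,\mathcal A,P,\gamma,\mu_0)$, and write $A=|\mathcal A|\ge2$ and $H=(1-\gamma)^{-1}$. A stationary policy $\pi$ has occupancy
$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr{}^\pi(s_t=s,a_t=a).$$
For a reward $r\in[0,1]^{\mathcal S\times\mathcal A}$, its value is $\langle r,d^\pi\rangle$, and $V^\star$ is the optimal value. For a policy class $\mathcal F$, put
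$$\mathcal D(\mathcal F)=\{d^\pi:\pi\in\mathcal F\},\qquad \mathcal D_\varepsilon(\mathcal F)=\{d\in\mathcal D(\mathcal F):\langle r,d\rangle\ge V^\star-\varepsilon\}.$$
Let $\mathrm{Cap}_\delta(X)$ be the base-2 logarithm of the least number of closed TV-balls of radius $\delta$ that cover $X$. The capacity of [1] is $\mathrm{Cap}_{1/H}(\mathcal D_\varepsilon(\mathcal F))$.

The auditor knows an *ambient class* $\mathcal G$, for example all stationary policies. An *instance* is a reward $r$ together with a deployment class $\mathcal F\subseteq\mathcal G$ that contains an optimal policy. For a bounded function $R$ on $\mathcal D(\mathcal G)$, the regularized near-optimal set is
$$\widetilde{\mathcal D}_\alpha=\Big\{d\in\mathcal D(\mathcal F):\langle r,d\rangle+R(d)\ge\sup_{d'\in\mathcal D(\mathcal F)}\big[\langle r,d'\rangle+R(d')\big]-\alpha\Big\}.$$

**Definition 1 (Reference-free regularizer).** A reference-free regularizer is a random function $R$ whose law may depend on the dynamics, on $\mathcal G$ and on numerical parameters, but not on the instance. It *attains loss $\varepsilon$ and capacity $k$ at radius $\delta$* on an instance if, with probability at least $9/10$,
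$$\widetilde{\mathcal D}_\alpha\subseteq\mathcal D_\varepsilon(\mathcal F)\qquad\text{and}\qquad\mathrm{Cap}_\delta(\widetilde{\mathcal D}_\alpha)\le k .$$

The reward is withheld because an auditor who knew it could simply magnify it, which amounts to demanding a smaller $\alpha$. Throughout, $0<\alpha\le\varepsilon/2$ and $0<\delta\le1$. The letters $K$ and $\kappa$ denote positive constants that may change between occurrences. They are universal unless stated otherwise.

## 4 Arbitrary Deployment Classes

The upper bound perturbs the objective by a Gaussian process. The ambient capacity limits how large the perturbation can be. The following lemma shows that its tie-breaking power depends only on a coarse cover of the deployment class.

For $X\subset\mathbb R^n$, let $w(X)=\mathbb E\sup_{x\in X}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. We use two classical facts [12, 13].

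- *Sudakov–Fernique.* If Gaussian vectors $X,Y$ have equal means and $\mathrm{Var}(X_i-X_j)\le\mathrm{Var}(Y_i-Y_j)$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iY_i$.
- *Sudakov minoration.* A set containing $m$ points at mutual distance at least $1/2$ has width at least $\kappa\sqrt{\ln m}$.

**Lemma 2 (Projected near-maximizers).** Let $T\subset\mathbb R^n$ be finite, let $f:T\to\mathbb R$, and let $\sigma>0$. Let $T_\alpha$ be the random set of points of $T$ at which $f(x)+\sigma\langle g,x\rangle$ is within $\alpha$ of its maximum. If $\Pi$ is the Euclidean projection onto a compact convex set $W$, then
$$\mathbb E\,w(\Pi T_\alpha)\le\sqrt{2\alpha\,w(W)/\sigma}.$$

*Proof.* If $w(W)=0$, then $W$ is a point and the claim is trivial. Otherwise put $s=\alpha/w(W)$ and $\tau=\sqrt{2\sigma s}$. With $g'$ an independent copy of $g$, define
$$X_x=f(x)+\sigma\langle g,x\rangle+\tau\langle g',\Pi x\rangle,\qquad Y_x=f(x)+\langle g,\sigma x+s\Pi x\rangle .$$
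Projection onto a convex set satisfies $\langle x-y,\Pi x-\Pi y\rangle\ge|\Pi x-\Pi y|^2$. Hence
$$\mathrm{Var}(Y_x-Y_y)\ge\sigma^2|x-y|^2+2\sigma s|\Pi x-\Pi y|^2=\mathrm{Var}(X_x-X_y).$$
Let $m_0=\mathbb E\max_x[f(x)+\sigma\langle g,x\rangle]$. Restricting the maximum of $X$ to $T_\alpha$, and then applying Sudakov–Fernique, gives
$$m_0-\alpha+\tau\,\mathbb E\,w(\Pi T_\alpha)\le\mathbb E\max X\le\mathbb E\max Y\le m_0+s\,w(W)=m_0+\alpha .$$
Thus $\mathbb E\,w(\Pi T_\alpha)\le2\alpha/\tau$, which is the claim. ∎

**Theorem 3 (Geometric-mean upper bound).** Let $C\ge\max\{1,\mathrm{Cap}_\delta(\mathcal D(\mathcal G))\}$. There is a reference-free regularizer, not depending on $\alpha$, with the following property. For every $c\ge1$ and every instance with $\mathrm{Cap}_\delta(\mathcal D_\varepsilon(\mathcal F))\le c$, it attains loss $\varepsilon$ and capacity
$$K\,\frac{\alpha\sqrt{cC}}{\varepsilon}$$
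at radius $129\delta$.

*Proof.* Let $Z$ be a $\delta$-cover of $\mathcal D(\mathcal G)$ with $|Z|\le2^C$, and let $q(d)\in Z$ be a point within $\delta$ of $d$. The kernel $\exp(-\mathrm{TV}(z,z')/(128\delta))$ is a product of one-dimensional Laplace kernels, so it is positive semidefinite. There are therefore unit vectors $\phi(z)$, $z\in Z$, with
$$|\phi(z)-\phi(z')|^2=2\big(1-e^{-\mathrm{TV}(z,z')/(128\delta)}\big).\tag{1}$$
Set $\sigma=\varepsilon/(16\sqrt C)$. Define $R(d)$ to be $\sigma\langle g,\phi(q(d))\rangle$, clipped to $[-\varepsilon/4,\varepsilon/4]$.

Every element of $\widetilde{\mathcal D}_\alpha$ loses at most $\varepsilon/2+\alpha\le\varepsilon$ in value. Clipping occurs somewhere with probability at most $2^{C+1}e^{-8C}<1/20$.

Let $T=q(\mathcal D_\varepsilon(\mathcal F))$, which we identify with its image under $\phi$, and let
$$f(z)=\sup\{\langle r,d\rangle:d\in\mathcal D_\varepsilon(\mathcal F),\ q(d)=z\}.$$
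When no clipping occurs, $q(\widetilde{\mathcal D}_\alpha)\subseteq T_\alpha$.

Take a minimal $\delta$-cover of $\mathcal D_\varepsilon(\mathcal F)$, choose one element of $\mathcal D_\varepsilon(\mathcal F)$ in each ball, and apply $q$. This gives a set $T_0\subseteq T$ of size at most $2^c$ such that every point of $T$ is within TV distance $4\delta$ of $T_0$. Let $W$ be the convex hull of $\phi(T_0)$. Then $w(W)\le\sqrt{2c}$, and by (1) the projection $\Pi$ moves each point of $\phi(T)$ by at most $1/4$.

Take a maximal subset of $T_\alpha$ with pairwise TV distances greater than $128\delta$, and let $m$ be its size. By (1) its images under $\phi$ are more than $1$ apart, so their projections are at least $1/2$ apart. Sudakov minoration and Lemma 2 give
$$\mathbb E\sqrt{\ln m}\le K\big(\alpha\sqrt c/\sigma\big)^{1/2}.$$
By Markov's inequality, $\log_2m\le K\alpha\sqrt{cC}/\varepsilon$ with probability at least $19/20$. When no clipping occurs, the balls of radius $129\delta$ around these $m$ points cover $\widetilde{\mathcal D}_\alpha$. ∎

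A capacity smaller than one is zero, which gives the following.

**Corollary 4 (Collapse without a reference).** Measure $c$ and $C$ at radius $1/(129H)$. If $\varepsilon\ge K\alpha\sqrt{cC}$, then with probability at least $9/10$ the regularized audited capacity of [1] is zero and every surviving policy is $\varepsilon$-optimal.

### 4.1 A matching hypercube MDP

The next result shows that the whole tradeoff in Theorem 3 is optimal, for any constant enlargement $\Lambda$ of the radius. The hard deployment classes are unions of random Hamming balls of unknown radius. To separate such balls, the maximum of the regularizer over a ball must grow by $\alpha$ each time the radius grows slightly. These increments eventually outweigh the reward.

We use Bobkov's inequality [14] in the following form. Let $\nu$ be the uniform measure on $\{0,1\}^n$, and let $\partial Y$ consist of both endpoints of all edges leaving $Y$. Then
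$$I(\nu(Y))\le\tfrac12\sqrt n\;\nu(\partial Y).\tag{2}$$
Here $I$ is the Gaussian isoperimetric function. It is concave, $I(0)=0$, and $I(p)\ge\kappa p\sqrt{\ln(1/p)}$ for $0<p\le0.99$.

**Theorem 5 (Geometric-mean lower bound).** For every $\Lambda\ge1$ there is $\kappa_\Lambda>0$ such that the following holds. Let $\delta\le1/(16\Lambda)$ and $\varepsilon\le1/4$, and let $n,c,k$ be integers with $1\le c\le\kappa_\Lambda n$ and $0\le k\le(c-1)/2$. For every horizon there are dynamics whose class $\mathcal G$ of deterministic policies has capacity at most $n+1$ and has this property. If a reference-free regularizer attains loss $\varepsilon$ and capacity $k$ at radius $\Lambda\delta$ on every instance with $\mathrm{Cap}_\delta(\mathcal D(\mathcal F))\le c$, then
$$\varepsilon\ge\kappa_\Lambda\,\frac{\alpha\sqrt{cn}}{k+1}.$$

*Proof.* Take absorbing states $s_0,\dots,s_n$ and actions $\{0,1\}$. With $\eta=8\Lambda\delta\le1/2$, set $\mu_0(s_0)=1-\eta$ and $\mu_0(s_i)=\eta/n$ for $i\ge1$. A deterministic policy is a pair $(b,x)\in\{0,1\}\times\{0,1\}^n$. For fixed $b$, TV distance is $\eta/n$ times Hamming distance. A Hamming ball $B(x,\rho)$ with $\rho\le n/(16\Lambda)$ therefore has TV radius at most $\delta$.

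Put
$$N=2^c,\qquad m=2^{k+1}\le\sqrt{2N},\qquad p_0=\frac1{100N},\qquad p_1=\min\Big\{0.99,\frac{100m}N\Big\}.$$

*Step 1: expansion.* Write $X^{+h}$ for the Hamming $h$-neighborhood of $X$. Since $p_1\le\min\{0.99,142\cdot2^{-c/2}\}$, we have $I(p_1)/p_1\ge\kappa\sqrt c$. Also $\partial(X^{+1})\subseteq X^{+2}\setminus X$. By (2) and concavity,
$$\nu(X^{+2})\ge\big(1+\kappa\sqrt{c/n}\big)\,\nu(X)\qquad\text{whenever }\nu(X^{+1})\le p_1 .$$
Since $\ln(p_1/p_0)\le K(k+1)$, there is a positive integer $h\le K(k+1)\sqrt{n/c}$ such that $\nu(X)\ge p_0$ implies $\nu(X^{+h})\ge p_1$.

Let $J=\lfloor n/(16\Lambda h)\rfloor-1$. It suffices to show $J\le20\varepsilon/\alpha$, because then $n/(16\Lambda h)<J+2\le21\varepsilon/\alpha$. Suppose instead that $J>20\varepsilon/\alpha$.

*Step 2: quantiles.* For a realization of $R$ and $0\le j\le J+1$, define
$$g^b_j(x)=\max_{y\in B(x,jh)}R(b,y),\qquad u^b_j=\max\{u:\nu(g^b_j\ge u)\ge p_0\}.$$
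The numbers $u^b_j$ are nondecreasing in $j$. Draw $x_1,\dots,x_N$ independently from $\nu$. For fixed $R$, $b$ and $j$, three facts hold.

1. With probability at least $0.99$, every $i$ has $g_j^b(x_i)\le u_j^b$. Indeed, $\nu(g^b_j>u^b_j)<p_0$.
2. If $j\ge1$, then with probability at least $0.98$, at least $m$ indices have $g^b_j(x_i)\ge u^b_{j-1}$. By Step 1, each index succeeds with probability at least $p_1$. If $p_1=100m/N$, apply Chebyshev's inequality. If $p_1=0.99$, the claim fails only when at least $N-m+1\ge N/2$ indices miss, and Markov's inequality applies.
3. With probability at least $1-4^ce^{-n/32}$, which exceeds $0.99$ for small $\kappa_\Lambda$, the centers are pairwise more than $3n/8$ apart. Points of different balls $B(x_i,jh)$ are then at TV distance greater than $2\Lambda\delta$.

The regularizer fails with probability at most $0.1$ on each admissible instance. The same therefore holds on a random admissible instance drawn independently of $R$.

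*Step 3: small capacity forces growth.* Fix $b$. Take $r=0$, choose $j$ uniformly from $\{1,\dots,J\}$, and let $\mathcal F=\{b\}\times\bigcup_iB(x_i,jh)$. If $u^b_j-u^b_{j-1}\le\alpha$, then with probability at least $0.96$ the set $\widetilde{\mathcal D}_\alpha$ meets $m$ separated balls. Its capacity at radius $\Lambda\delta$ is then at least $k+1$.

Let $E_b$ be the event $u^b_J-u^b_0>2\varepsilon$. Outside $E_b$, fewer than $J/10$ of the increments exceed $\alpha$. Hence $0.9\cdot0.96\cdot\Pr(E_b^c)\le0.1$, and so $\Pr(E_0\cap E_1)\ge0.76$.

*Step 4: growth forces loss.* On $E_0\cap E_1$, adding the two inequalities shows that some $b$ satisfies $u_J^{1-b}>u_0^b+2\varepsilon$. Choose $b$ uniformly at random. Let $r(s_0,b)=2\varepsilon/(1-\eta)\le1$, let all other rewards be zero, and take
$$\mathcal F=\{(b,x_1)\}\ \cup\ \Big(\{1-b\}\times\bigcup_{i\ge2}B(x_i,(J+1)h)\Big).$$
The policy $(b,x_1)$ is optimal, and all other members lose $2\varepsilon$. Since $m\ge2$, Facts 1 and 2 show that with probability at least $0.97$ we have $R(b,x_1)\le u_0^b$, while some other member has $R\ge u_J^{1-b}$. The regularized maximizer therefore loses $2\varepsilon$ with probability at least $0.76\cdot0.5\cdot0.97>0.1$, a contradiction. ∎

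Taking $\Lambda=129$ and $k=0$ shows that the price of collapse is $\Theta(\alpha\sqrt{cC})$. When $\varepsilon$ is below a small constant multiple of this price, general $k$ shows that the remaining capacity is $\Theta(\min\{c,\alpha\sqrt{cC}/\varepsilon\})$. The same conclusion holds when $\mathcal G$ consists of all stationary policies and $n\ge\log(1/\delta)$, since that class has capacity $O_\Lambda(n+\log(1/\delta))$ in this MDP.

## 5 Deterministic Ties

The classes in Theorem 5 couple decisions at unrelated states. When every deterministic policy is available, the Bellman equation lets us break ties one state at a time. The difficulty is that the perturbed optimum chooses which states to visit, so it might favor those that remain tied. For the noise below, the chance of reaching a state increases with its value, while our bound on the chance of a near-tie decreases.

**Theorem 6 (Isolation independent of the state space).** Let $E(s,a)$ be independent exponential variables of mean one, and set
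$$\xi(s,a)=-\ln\big(E(s,a)+1/A\big),\qquad \lambda=6400\,\alpha H^2/\delta^2,\qquad R(d)=\lambda\langle\xi,d\rangle .$$
For all dynamics, all rewards, and every $\mathcal F$ containing the deterministic policies, $R$ attains loss $\alpha+40\lambda\ln A$ and capacity $0$ at radius $\delta$.

*Proof. Step 1: loss.* Let $d^\star$ be the occupancy of a deterministic policy that is optimal for $r$. Since $\xi\le\ln A$, every element of $\widetilde{\mathcal D}_\alpha$ loses at most $\alpha+\lambda(\ln A-\langle\xi,d^\star\rangle)$. The bracket is nonnegative, and by Jensen's inequality its mean is at most $\ln(A+1)\le2\ln A$. The loss bound thus holds with probability at least $19/20$.

*Step 2: near-ties are rarely visited.* Let $v^\ast$ be the unnormalized optimal value function for the reward $r/\lambda+\xi$, and let $\pi^\ast$ be a deterministic greedy policy. Define
$$\Delta(s,a)=v^\ast(s)-r(s,a)/\lambda-\xi(s,a)-\gamma\sum_xP(x\mid s,a)v^\ast(x),\qquad\Delta(s)=\min_{a\ne\pi^\ast(s)}\Delta(s,a).$$
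Let $\tau_s$ be the hitting time of $s$, and let $h(s)=\mathbb E^{\pi^\ast}\gamma^{\tau_s}$, where the expectation is over trajectories. Then $\sum_sh(s)\le H$.

Fix $s$ and condition on the noise at all other states. Let $W_v$ be the optimal value function of the problem that stops on reaching $s$ and pays $v$ there. Each $W_v(x)$ is a maximum of finitely many affine functions of $v$ with slopes in $[0,1]$. Therefore
$$G_a(v)=v-r(s,a)/\lambda-\gamma\sum_xP(x\mid s,a)W_v(x)$$
is an increasing bijection of $\mathbb R$ that does not depend on $\xi(s,\cdot)$. Since $v^\ast=W_{v^\ast(s)}$, the Bellman equation at $s$ gives
$$Y:=v^\ast(s)=\max_aG_a^{-1}(\xi(s,a)),\qquad\Delta(s,a)=G_a(Y)-\xi(s,a).$$
The policy $\pi^\ast$ is optimal in the stopped problem with $v=Y$. Hence $h(s)$ is a subgradient at $Y$ of the convex function $v\mapsto\langle\mu_0,W_v\rangle$. As $Y$ has no atoms, $h(s)$ almost surely equals a nondecreasing function of $Y$.

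The distribution function $F$ of the noise satisfies $-\ln F(x)=(e^{-x}-1/A)_+$. For $0<t\le1$, this gives
$$\ln F(x)-\ln F(x-t)\le(e^t-1)e^{-x}\le2t\big(1/A-\ln F(x)\big).$$
Given $Y$ and the winning action $a$, the other variables $\xi(s,b)$ are independent, each conditioned to lie below $x_b=G_b(Y)$. Therefore
$$\Pr(\Delta(s)\le t\mid Y,a)=1-\prod_{b\ne a}\frac{F(x_b-t)}{F(x_b)}\le2t\,(1-\ln U),\qquad U=\prod_{b\in\mathcal A}F(G_b(Y)).$$
Here $U$ is the distribution function of $Y$ evaluated at $Y$, so it is uniform on $[0,1]$. Thus $1-\ln U$ is a nonincreasing function of $Y$ with mean $2$. Oppositely monotone functions of one variable have nonpositive covariance, so
$$\mathbb E\big[h(s)\mathbf 1\{\Delta(s)\le t\}\big]\le4t\,\mathbb E\,h(s).$$
Removing the conditioning and summing over $s$ gives
$$\mathbb E\sum_sh(s)\mathbf 1\{\Delta(s)\le t\}\le4Ht.\tag{3}$$

*Step 3: coupling.* If $d^\pi\in\widetilde{\mathcal D}_\alpha$, the performance-difference identity gives $\sum_{s,a}d^\pi(s,a)\Delta(s,a)\le\alpha/\lambda$. Run $\pi$ and $\pi^\ast$ on a common trajectory until the first time $\tau$ at which their actions differ. Then $\mathrm{TV}(d^\pi,d^{\pi^\ast})\le\mathbb E\gamma^\tau$.

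At time $\tau$, either $\pi^\ast$ has reached a state with $\Delta(s)\le t$, or $\pi$ plays an action with $\Delta(s,a)>t$. Hence
$$\mathrm{TV}(d^\pi,d^{\pi^\ast})\le\sum_sh(s)\mathbf 1\{\Delta(s)\le t\}+\frac{H\alpha}{\lambda t}.$$
The right side does not depend on $\pi$. For $t=\frac12\sqrt{\alpha/\lambda}$, (3) bounds its mean by $4H\sqrt{\alpha/\lambda}=\delta/20$. It is therefore at most $\delta$ with probability at least $19/20$. ∎

### 5.1 A matching tree MDP

No regularizer does better on the deterministic class, even if it is nonlinear and knows the dynamics. A random reward change of relative size $t$ costs only $O(t^2)$ in the objective, yet it flips a fraction $\Omega(t)$ of the decisions. In an MDP that remembers its history, one flip among $H$ decisions separates two trajectories permanently.

We need standard facts about a vector $\xi\in\mathbb R^A$ of independent standard Gumbel variables [7]. Fix $u\in\mathbb R^A$ and let $p_i\propto e^{u_i}$. The maximizer $a$ of $u+\xi$ has law $p$, and
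$$\mathbb E[\max_i\xi_i-\xi_a]=\ln A-\mathrm{Ent}(p).$$
Coordinate $i$ wins by more than $t$ with probability $p_i/(p_i+(1-p_i)e^t)$. Summing over $i$ shows that the gap between the two largest coordinates satisfies
$$(1-e^{-t})(1-\max_ip_i)\le\Pr(\mathrm{gap}\le t)\le t.\tag{4}$$

**Lemma 7 (A good decision is unstable).** Let $u,u'\in\mathbb R^A$ and $0<t\le1/2$. Let $z$ be a vector of independent uniform signs, independent of $\xi$. If $a$ maximizes $u+\xi$ and $a'$ maximizes $u'+\xi+tz$, then
$$\frac{\Pr(a\ne a')}t+\frac{\mathbb E[\max_i\xi_i-\xi_a]}{\ln A}\ge10^{-3}.$$

*Proof.* Assume $\Pr(a\neq a')\le10^{-3}t$, and let $a''$ maximize $u'+\xi-tz$. By symmetry, $\Pr(a'\ne a'')\le2\Pr(a\ne a')$. If the top two coordinates of $u'+\xi$ differ by less than $2t$ and receive opposite signs, then $a'\ne a''$. With $p'_i\propto e^{u'_i}$, (4) therefore gives
$$\Pr(a\ne a')\ge\tfrac t4\,(1-\max_ip'_i).$$
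So some $i$ has $p'_i\ge0.996$. This coordinate wins in $u'+\xi$ by more than $2t$ with probability at least $1-0.004e$, and in that case $a'=i$. Thus $\Pr(a=i)\ge0.988$. Fano's inequality bounds the entropy of $a$ by $\frac12\ln A$, so the second term in the claim is at least $1/2$. ∎

**Theorem 8 (Lower bound for deterministic policies).** For all $H\ge2$, $A\ge2$ and $\delta\le10^{-5}$, there are dynamics and $\varepsilon_0>0$ with the following property. Let $\mathcal F$ be the class of deterministic policies. If a reference-free regularizer attains loss $\varepsilon\le\varepsilon_0$ and capacity $0$ at radius $\delta$ for every reward, then
$$\varepsilon\ge\kappa\,\frac{\alpha H^2\ln A}{\delta^2}.$$

*Proof. Step 1: construction.* Let $L=\lceil H\rceil$ and let $B$ be a large integer. The notation $o(1)$ refers to $B\to\infty$ with $H,A,\delta$ fixed, and is uniform in $R$.

A *node* of depth $j<L$ is a sequence $v\in[B]^{j+1}$. Its *ancestors* are its nonempty proper prefixes. A state records a node and all actions played so far. The initial node is uniform in $[B]$, and each step appends a uniform element of $[B]$. After $L$ actions, the process is absorbed in a state that records the whole history.

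A deterministic policy induces a labeling $x$, where $x_v$ is the action it plays on reaching node $v$, and every labeling arises in this way. A node of depth $j$ has occupancy $w_v=(1-\gamma)\gamma^jB^{-j-1}$ under every policy. Thus $\sum_vw_v=1-\gamma^L\in[0.6,1]$. Also $w_v\le1/B$, and $w_v\le w_{v'}/B$ for every ancestor $v'$ of $v$.

Say that $v$ is *shared* by $x$ and $x'$ if they agree at all its ancestors. Since states record past actions, any policies with these labelings satisfy
$$H\sum_{v\text{ shared}}w_v\mathbf 1\{x_v\ne x'_v\}\le\mathrm{TV}(x,x'),\qquad\sum_{v\text{ not shared}}w_v\le\mathrm{TV}(x,x').\tag{5}$$

Put $K_0=10^5$, $\theta=K_0\varepsilon/\ln A$ and $t=K_0\delta/H\le1/2$. Give action $a$ at node $v$ the reward $\frac12+\theta\xi(v,a)$, with independent standard Gumbel variables $\xi(v,a)$. Absorbing states have reward $\frac12$. With probability $1-o(1)$, all $|\xi(v,a)|$ are at most $M:=\sqrt B$. The rewards then lie in $[0,1]$, provided $\varepsilon\le\varepsilon_0:=\ln A/(2K_0M)$.

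For each labeling, retain one policy that maximizes $R$. This does not change the regularized optimum. Up to a shift and the factor $\theta$, the objective and the loss are
$$\Psi_\xi(x)=\sum_vw_v\xi(v,x_v)+R(x)/\theta,\qquad\ell_\xi(x)=\sum_vw_v\big(\max_a\xi(v,a)-\xi(v,x_v)\big).$$
Let $\Phi(\xi)=\max_x\Psi_\xi(x)$. Given the variables at the other nodes,
$$\Phi=w_v\max_a\big(u_a+\xi(v,a)\big)\tag{6}$$
for some $u\in\mathbb R^A$, and the maximizing $a$ is the optimal label at $v$. Call the gap of $u+\xi(v,\cdot)$ the *local gap* at $v$.

Let $\beta=160t^2$. It suffices to rule out $\alpha/\theta\ge\beta$, so assume this inequality. By averaging, we can fix $R$ so that the following event has probability at least $0.85$ over $\xi$. All $|\xi(v,a)|\le M$, the set $S$ of $\beta$-near-maximizers of $\Psi_\xi$ has TV diameter at most $2\delta$, and $\ell_\xi\le(\ln A)/K_0$ on $S$.

*Step 2: a perturbed optimum stays near-optimal.* Let $z(v,a)$ be independent uniform signs. Let $x$ and $x'$ maximize $\Psi_\xi$ and $\Psi_{\xi+tz}$, with a fixed rule for ties. By convexity,
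$$D=\Phi(\xi)-2\Phi(\xi+tz)+\Phi(\xi+2tz)\ge0 .$$
Add $2tz$ to $\xi$ one node at a time, and use (6). If the local gap at $v$ exceeds $4t$, the change in $\Phi$ has conditional mean zero. Otherwise, which by (4) has probability at most $4t$, the change is at most $2tw_v$. Hence $\mathbb E\Phi(\xi+2tz)\le\mathbb E\Phi(\xi)+8t^2$. Jensen's inequality gives $\mathbb E\Phi(\xi+tz)\ge\mathbb E\Phi(\xi)$. Therefore $\mathbb ED\le8t^2$ and $\Pr(D>\beta/2)\le0.1$.

Because $\Psi_\xi=2\Psi_{\xi+tz}-\Psi_{\xi+2tz}$, every $\eta$-near-maximizer of $\Psi_{\xi+tz}$ is a $(D+2\eta)$-near-maximizer of $\Psi_\xi$. Let $\Omega$ be the event of Step 1 intersected with $\{D\le\beta/2\}$, so that $\Pr(\Omega)\ge0.75$. On $\Omega$, all $\beta/4$-near-maximizers of either objective lie in $S$.

*Step 3: decoupling one node.* Let $E_v$ be the event that $v$ is shared by $x$ and $x'$, that $\mathrm{TV}(x,x')\le2\delta$, and that $\ell_\xi(x)\le2(\ln A)/K_0$. Let $\bar E_v$ be the event that $E_v$ holds for every value of $(\xi(v,\cdot),z(v,\cdot))$ with $\|\xi(v,\cdot)\|_\infty\le M$. The event $\bar E_v$ depends only on the other nodes.

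Suppose that $\Omega$ holds, that $v$ is shared, and that both objectives have local gap greater than $6M/B$ at every ancestor of $v$. Changing the variables at $v$ within the allowed range changes each objective value, and each loss, by at most $3Mw_v$. Since $w_v\le w_{v'}/B$ for ancestors $v'$, the optimal labels at the ancestors stay the same. The new maximizers are $6M/B$-near-maximizers of the old objectives, so for large $B$ they lie in the old set $S$. Hence $\bar E_v$ holds for large $B$.

By (4), the condition on local gaps fails with probability at most $12LM/B=o(1)$. On $\Omega$, (5) shows that shared nodes have total weight at least $0.6-2\delta\ge1/2$. Consequently,
$$\sum_vw_v\Pr(\bar E_v)\ge0.75\cdot\tfrac12-o(1)\ge\tfrac14 .\tag{7}$$

*Step 4: contradiction.* Define
$$Z_v=\frac{\mathbf 1\{x_v\ne x'_v\}}t+\frac{\max_a\xi(v,a)-\xi(v,x_v)}{\ln A}\ge0 .$$
By (6) and Lemma 7, the conditional mean of $Z_v$ given the other nodes is at least $10^{-3}$. The event $\|\xi(v,\cdot)\|_\infty>M$ contributes $o(1)$ to this mean, since $Z_v\le1/t+2\|\xi(v,\cdot)\|_\infty/\ln A$. With (7), this gives, for large $B$,
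$$\mathbb E\sum_vw_vZ_v\mathbf 1_{E_v}\ge\frac{10^{-3}}2\sum_vw_v\Pr(\bar E_v)\ge\frac{10^{-3}}8 .$$
On the other hand, (5) and the definition of $E_v$ give, for every outcome,
$$\sum_vw_vZ_v\mathbf 1_{E_v}\le\frac{2\delta}{Ht}+\frac2{K_0}=4\cdot10^{-5}.$$
These bounds are incompatible. Hence $\alpha<160t^2\theta$, which is the claim with $\kappa=1/(160K_0^3)$. ∎

## 6 Discussion

Theorem 8 quantifies the observation in [1] that entropy cannot separate deterministic policies. For comparison, let $\mathcal F$ contain all stochastic policies and take $R(d^\pi)=\lambda\,\mathbb E_{s\sim d^\pi}\mathrm{Ent}(\pi(\cdot\mid s))$, with regularized optimum $\pi_\lambda$. By a standard identity [15], the regularized suboptimality of $\pi$ equals
$$\lambda\,\mathbb E_{s\sim d^\pi}\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\pi_\lambda(\cdot\mid s)\big).$$
The chain rule and Pinsker's inequality then place $\widetilde{\mathcal D}_\alpha$ within distance $\sqrt{H\alpha/(2\lambda)}$ of $d^{\pi_\lambda}$, at loss at most $\alpha+\lambda\ln A$. Requiring deterministic deployment therefore raises the worst-case price by a factor of order at least $H$.

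| Deployment class | Price of collapse | Regularizer |
|---|---|---|
| Unknown, of capacity $c$, inside a class of capacity $C$ | $\Theta(\alpha\sqrt{cC})$ | Gaussian process |
| All deterministic policies | $\Theta(\alpha H^2\log A/\delta^2)$ | Random reward bonus |
| All stochastic policies | $O(\alpha H\log A/\delta^2)$ | Entropy (standard) |

Several qualifications apply. The guarantees assume that the instance is fixed before $R$ is drawn, and that the developer does reach tolerance $\alpha$. The regularizer of Theorem 3 is defined through a cover, and we make no claim that it can be optimized efficiently. The bonus of Theorem 6 can be given to any MDP solver. The lower bounds are worst-case over dynamics, and Theorem 8 takes $\varepsilon$ small so that the Gumbel rewards fit in $[0,1]$.

## 7 Conclusion

Occupancy Rashomon capacity can be collapsed without a trusted policy, and the return that must be sacrificed is now determined up to constants. For an unknown deployment class, it is governed by the geometric mean of the deployment and ambient capacities. For the class of all deterministic policies, it is quadratic in the horizon, logarithmic in the number of actions, and independent of the number of states.
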